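# Local Identifiability Suffices for Pointwise Root-n Consistency of Spatially Clustered Coefficient Regression on Uniform Planar Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Spatially clustered coefficient (SCC) regression fits one coefficient vector per location and fuses the vectors along a minimum spanning tree. Its original error bound assumes a restricted eigenvalue condition whose validity for spatially dependent covariates was left open. We study uniform samples, and lattices with a random minimum spanning tree, in the unit square. There the condition fails once a coefficient has two clusters, but it is not needed. Suppose the covariates have bounded second moments and a limiting empirical distribution, and the errors are independent with bounded variance. If the covariates are not collinear on any open set, then SCC with a tuning parameter of order $n^{-1/2}$ is root-$n$ consistent at every point inside a cluster. This noncollinearity is also necessary for identifiability. No smoothness, roughness, or mixing of the covariates is required. The proof uses critical percolation to show that the randomness of the tree supplies a substitute for the eigenvalue condition. By contrast, fusing all lattice neighbors can be inconsistent for every tuning parameter.

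**KEYWORDS:** Fused lasso; Identifiability; Infill asymptotics; Minimum spanning tree; Percolation; Varying coefficient regression.

## 1. Introduction

In the earth and environmental sciences, the explanatory variables of a regression are usually spatial fields themselves. When salinity is regressed on temperature along an ocean section, neighboring measurements have almost the same temperature. A local change of slope can then be almost cancelled by a local change of intercept. With one observation per location, it is unclear whether a method that lets both coefficients vary can tell them apart.

Our starting point is the spatially clustered coefficient (SCC) regression of Li and Sang (2019), which penalizes coefficient differences along a minimum spanning tree (MST). They chose the tree for computational reasons. Their error bound assumes a restricted eigenvalue condition, and their article ends by asking whether this condition is valid for dependent covariates.

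Later work has not, to our knowledge, answered the question. Ortelli and van de Geer (2018) and Padilla et al. (2018) study total variation denoising on trees, and Zhang and Chatterjee (2022) give pointwise bounds on a chain. None of these models has covariates. Lin et al. (2022) use concave penalties on the MST and prove an oracle property relative to the pieces into which the tree splits the clusters, under a minimum signal requirement. Huang and Sang (2025) prove partition consistency for a Bayesian spanning tree model. They assume that, given the locations, the covariates are independent with second moment matrices bounded below. This excludes the regression on an intercept and a continuous field.

In this article, we determine which covariates SCC can handle under uniform planar sampling, subject to mild moment and convergence assumptions. The answer is all those that make the clustered coefficients identifiable. At each point inside a cluster, the original convex estimator then attains the parametric rate, with no logarithmic factor and no minimum jump size. When the covariates are locally collinear, it still estimates every identifiable linear combination at this rate, outside a closed nowhere dense set of points.

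The main step is an inequality for the design. A coefficient field of bounded variation along the MST cannot be nearly orthogonal to locally noncollinear covariates unless it is nearly zero. This is false for some deterministic trees. We prove it by comparing independent copies of the tree.

Section 2 gives the model and the main results. Section 3 treats Gaussian covariates, nonuniform locations, and a denser graph. Section 4 discusses limitations. All proofs are in the supplementary materials at the end.

## 2. Methodology

### 2.1. SCC Model

We observe

$$y_i=x_i^{\mathrm T}\beta(s_i)+\epsilon_i,\qquad i=1,\dots,n, \tag{1}$$

at locations $s_i\in D=[0,1]^2$, where $x_i\in\mathbb R^p$ and $p$ is fixed. An SCC estimate $(\widehat\beta_i)$ is any minimizer of

$$\frac1n\sum_{i=1}^n(y_i-x_i^{\mathrm T}b_i)^2+\lambda\sum_{(i,j)\in T}|b_i-b_j|_1 . \tag{2}$$

Unless stated otherwise, the tree $T$ comes from one of the two schemes used by Li and Sang (2019).

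- **(E)** The locations are independent and uniform on $D$, and $T$ is their Euclidean MST.
- **(L)** The locations are the centers of the $n=m^2$ squares of a regular grid on $D$. The tree $T$ is the MST for independent uniform weights on the nearest-neighbor edges.

We write $|\cdot|$ for the Euclidean norm or cardinality, and $\|\cdot\|$ for the operator norm. The closed square with center $z$ and half-side $r$ is $S(z,r)$, and $V(A)=\{i:s_i\in A\}$. For dyadic $h=2^{-j}$, the *$h$-cells* are the half-open squares of side $h$ that tile $D$. For a field $u=(u_i)$, put $\mathrm{TV}(u)=\sum_{(i,j)\in T}|u_i-u_j|$.

**Assumptions 1.**

(a) The empirical distribution of the pairs $(s_i,x_i)$ converges weakly, in probability, to a nonrandom law $\mu$. Every pair lies in the support of $\mu$.

(b) $E(|x_i|^2\mid s_i)\le M^2$ for a constant $M$.

(c) Given the locations, covariates, and tree, the errors are centered. They are either independent with variances at most $\sigma_n^2$, or jointly Gaussian with covariance matrix at most $\sigma_n^2I$, where $\sigma_n>0$.

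Parts (a) and (b) hold when $x_i=x(s_i)$, for any bounded measurable field under (E) and any continuous field under (L). A random field that is independent of the locations and tree is covered by conditioning on it, whatever its dependence structure.

Throughout, $\lambda_n=c_0\sigma_nn^{-1/2}$ for an arbitrary fixed $c_0>0$.

### 2.2. Identifiable Directions

For an open set $B$, let $L(B)$ be the smallest subspace of $\mathbb R^p$ with $\mu\{s\in B,\ x\notin L(B)\}=0$. For an interior point $z$ of $D$, this subspace is the same for all small neighborhoods $B$ of $z$. We call it $L(z)$.

A point is *regular* if $L(\cdot)$ is constant near it. Since $L(s)\subset L(z)$ for $s$ near $z$, any point that minimizes $\dim L(\cdot)$ over an open set is regular. The regular points therefore form an open dense set.

The covariates are *locally linearly independent* if $L(z)=\mathbb R^p$ at every interior point. All interior points are then regular. For a field $x(s)$, this means that no nontrivial combination $v^{\mathrm T}x(s)$ vanishes almost everywhere on a nonempty open set.

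To quantify this, put $\tilde x=x/\max(1,|x|)$, $g(s)=E_\mu(\tilde x\tilde x^{\mathrm T}\mid s)$, and $G(B)=\int_Bg$. Let $U\subset D$ be a square made up of cells of one size, and let $L$ be a subspace. Define

$$\kappa(\rho)=\inf\{v^{\mathrm T}G(B)v:\ B\subset U\text{ a square of side at least }\rho,\ v\in L,\ |v|=1\}.$$

If $L(s)=L$ throughout the interior of $U$, then $\kappa(\rho)>0$ for every $\rho>0$. Indeed, each such square contains one of finitely many cells, and $G$ is positive definite on $L$ for each cell.

### 2.3. Theoretical Properties

Let $\Pi_L$ denote orthogonal projection onto $L$.

**Theorem 1.** Suppose that Assumptions 1 hold, that $z$ is a regular point, and that $\beta$ is constant on a neighborhood of $z$.

(a) For every $\varepsilon>0$ there are $t<\infty$ and $r>0$ such that, for all large $n$, the following holds with probability at least $1-\varepsilon$. For every $\lambda\ge\lambda_n$, every minimizer of (2) takes a single value $\widehat\beta(z)$ on $V(S(z,r))$, and

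$$\big|\Pi_{L(z)}\{\widehat\beta(z)-\beta(z)\}\big|\le t\lambda . \tag{3}$$

The constants depend on $\beta$ only through the neighborhood.

(b) If $a\notin L(z)$, then $a^{\mathrm T}\beta(z)$ is not identifiable among coefficient fields that are constant near $z$.

For locally linearly independent covariates, fixed $\sigma_n$, and $\lambda=\lambda_n$, we obtain

$$\widehat\beta(z)-\beta(z)=O_P(n^{-1/2})$$

at every point inside a cluster. This is the rate of least squares with known clusters. By part (b), no weaker condition on collinearity could suffice for any method. Since (3) is simultaneous in $\lambda$, it also covers data-driven choices of $\lambda\ge\lambda_n$.

We next consider the whole domain. Call $\beta$ *clustered* if it is locally constant outside a closed set $\mathcal F$ of zero area. Let $N_n(t)$ count the sites at which $|\widehat\beta_i-\beta(s_i)|>t\lambda$ for some $\lambda\ge\lambda_n$ and some minimizer.

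**Theorem 2.** Suppose that Assumptions 1 hold, the covariates are locally linearly independent, and $\beta$ is clustered.

(a) $EN_n(t_n)/n\to0$ whenever $t_n\to\infty$.

(b) Under (E), suppose in addition that:

- the pairs $(s_i,x_i)$ are independent with law $\mu$;
- $\kappa(\rho)\ge c\rho^q$ for some $c,q>0$, with $U=D$ and $L=\mathbb R^p$;
- the $r$-neighborhood of $\mathcal F$ has area $O(r^{q'})$ for some $q'>0$.

Then there are $C<\infty$ and $a=a(p,q,q')>0$ such that

$$EN_n(t)/n\le C(t^{-a}+n^{-a})\qquad\text{for all }n\ge2,\ t\ge1 .$$

With fixed $\sigma_n$ and $\lambda=\lambda_n$, taking $t=n^{1/4}$ in (b) gives a polynomial rate for the expected loss $n^{-1}\sum_i\min\{1,|\widehat\beta_i-\beta(s_i)|^2\}$. Part (a) justifies cluster detection by thresholding.

**Corollary 1.** In Theorem 2(a), suppose that $\beta$ takes finitely many values. Choose deterministic sequences $\lambda\ge\lambda_n$ and $\delta_n\to0$ with $\delta_n/\lambda\to\infty$. Declare that two sites share their $k$th coefficient when the estimates of it differ by at most $\delta_n$. The proportion of pairs classified wrongly tends to zero in probability.

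These results cannot be reached through the original eigenvalue condition. Li and Sang (2019) reparameterize each coefficient by its mean and its differences along $T$. Write $\widetilde{\mathbf X}$ for the resulting design matrix, and let $A$ index the means and the nonzero true differences. Their condition (6) asks that $n^{-1}|\widetilde{\mathbf X}\theta|^2\ge\Phi|\theta|^2$ whenever $|\theta_{A^c}|_1\le3|\theta_A|_1$, for a constant $\Phi>0$.

**Proposition 1.** Suppose that Assumption 1(b) holds and that $\beta$ is clustered and not constant outside $\mathcal F$. Then the largest admissible $\Phi$ tends to zero in probability.

To state the substitute, we measure how finely the sample resolves $\mu$. Summing over the $h$-cells $Q$, put

$$\Delta_n(h)=E\sum_Q\bigg\{\Big|\frac{|V(Q)|}{n}-h^2\Big|+\Big\|\frac1n\sum_{i\in V(Q)}\tilde x_i\tilde x_i^{\mathrm T}-G(Q)\Big\|\bigg\}.$$

This quantity is nonincreasing in $h$, and $\Delta_n(1)\le1$. Let $h_n$ be the smallest dyadic $h\ge n^{-1/4}$ with $\Delta_n(h)\le h$. Assumption 1(a) gives $h_n\to0$. For independent pairs with law $\mu$, a variance bound gives $\Delta_n(h)\le2/(h\sqrt n)$, so $h_n\le3n^{-1/4}$.

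Let $\mathcal U(\eta)$ be the set of $L$-valued fields that vanish outside $V(U)$ and satisfy

$$\max_i|u_i|\le1,\qquad \mathrm{TV}(u)\le1,\qquad\frac1n\sum_i(x_i^{\mathrm T}u_i)^2\le\eta .$$

**Theorem 3.** Suppose that Assumption 1(a) holds and that $\kappa(\rho)>0$ for all $\rho>0$. There is a nondecreasing function $\Omega$ with $\Omega(0+)=0$, depending only on $p$, $U$, and $\kappa$, such that

$$E\sup_{u\in\mathcal U(\eta)}\frac1n\sum_i|u_i|\le\Omega(\eta+h_n). \tag{4}$$

If $\kappa(\rho)\ge c\rho^q$, one may take $\Omega(\tau)=C\tau^{a}$ with $a=a(p,q)>0$.

The choice of tree matters here. Take $x(s)=(1,s^{(1)})^{\mathrm T}$, where $s^{(1)}$ is the horizontal coordinate, and a lattice tree made of all columns and one row. The field $u=(-s^{(1)},1)^{\mathrm T}/2$ then belongs to $\mathcal U(0)$, so (4) fails for that tree.

## 3. Case Studies

### 3.1. Study 1: Gaussian Covariates

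**Corollary 2.** Let $x(s)=(1,Z(s)^{\mathrm T})^{\mathrm T}$, where $Z$ is a stationary $(p-1)$-variate Gaussian field independent of the locations and tree. Suppose that its paths are Hölder continuous with a fixed exponent, and that its spectral density matrix is at least $cI$ near the origin, with $c>0$. Then, for almost every $Z$, Assumptions 1(a) and 1(b) hold conditionally, and the covariates are locally linearly independent. Moreover, $\kappa(\rho)\ge c_Z\rho^q$ on $D$, with $c_Z>0$ and nonrandom $q$.

This covers invertible linear mixtures of independent Matérn fields of any smoothness and range, and of squared exponential fields. In particular, it covers the covariates simulated by Li and Sang (2019).

### 3.2. Study 2: Nonuniform Locations

Our proof for the Euclidean MST needs a constant sampling density. A different tree removes this restriction. For $n=m^2$, sort the observations by horizontal coordinate into $m$ groups of size $m$. Sort each group by vertical coordinate. Place each observation on the lattice according to its group and rank, and use the tree of scheme (L).

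**Corollary 3.** Suppose that the pairs $(s_i,x_i)$ are independent with law $\mu$, and that the locations have a continuous positive density on $D$. Under Assumptions 1(b) and 1(c), Theorem 1 holds for this tree.

### 3.3. Study 3: A Denser Graph

In the simulations of Li and Sang (2019), neighbor graphs were slower but more accurate than the MST. Their covariates were rough. For smooth covariates, the extra edges can destroy consistency.

**Proposition 2.** On the lattice, let the first covariate be $1$. Let the second be a Lipschitz function $x_2(s)$ that vanishes at an interior point $z$. Let $\beta_2$ be the indicator of $S(z,r)$, for a sufficiently small fixed $r$. Replace $T$ in (2) by all nearest-neighbor edges. Then, for all large $n$, all responses, and all $\lambda>0$, every minimizer misses $\beta_2$ by more than $1/4$ at more than $r^2n/9$ sites.

For example, take $p=2$ and let $x_2$ be the standardized horizontal coordinate. Theorems 1 and 2(a) apply to the random MST, while Proposition 2 applies to the full lattice.

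## 4. Conclusions and Discussion

Under uniform planar sampling and Assumptions 1, spatial dependence in the covariates affects the constants in the pointwise error of SCC. It does not affect the rate, as long as the coefficients remain locally identifiable. The MST contributes to this result as well as to the speed of the method.

Several questions remain. The exponent in Theorem 2(b) comes from percolation estimates and is not claimed to be sharp. We do not bound the untruncated squared error near cluster boundaries, and we do not show that BIC selects $\lambda\ge\lambda_n$. Theorem 1 says nothing at irregular points. The Euclidean MST under a nonconstant density, or in higher dimensions, is not covered.

## Supplementary Materials

Constants $c,C>0$ may change from line to line. They are absolute in Section S.1. Afterward they may depend on the fixed quantities in the assumptions, but not on $n$, $\lambda$, $t$, or $\eta$.

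### S.1. Branches of the Tree

A *branch* is the vertex set of either component of $T$ after one edge is deleted. A branch $W$ lies *between* $A$ and $A'$ if $V(A)\subset W\subset V(A')$. The square $S(z,r)$ is *good* if some branch lies between $S(z,r)$ and $S(z,10r)$.

The next lemma adapts the use of critical circuits to control planar MSTs in Aizenman et al. (1999).

**Lemma 1.** Consider finitely many squares $S(z_j,r_j)$ with $r_j\ge Cn^{-1/2}$. Suppose that the annuli $S(z_j,10r_j)\setminus S(z_j,r_j)$ are disjoint and contained in $D$. Let $\Gamma_j$ indicate that the $j$th square is good. For all weights $w_j\in[0,1]$,

$$E\exp\Big(-\sum_jw_j\Gamma_j\Big)\le C\exp\Big(-c\sum_jw_j\Big), \tag{5}$$

where $c\le1$. Consequently, there is $\alpha\in(0,1]$ such that

$$\Pr\{\text{no branch lies between }S(z,r)\text{ and }S(z,R)\}\le C(r/R)^\alpha \tag{6}$$

whenever $Cn^{-1/2}\le r\le R$ and $S(z,R)\subset D$.

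*Proof.* Consider scheme (E). We use the following box-crossing theorem (Ahlberg, Tassion, and Teixeira 2018, Theorem 1.1(ii) of the arXiv version). Place unit discs at the points of a planar Poisson process of critical intensity. For each aspect ratio, the probability that their union crosses a rectangle from left to right is bounded away from $0$ and $1$, uniformly over heights at least $1$. Planar duality gives the same for the vacant set. By the FKG inequality, a square annulus of fixed shape and width at least $1$ contains an occupied circuit around its center with probability at least $c$. The same holds for a vacant circuit.

Place discs of diameter $\ell\asymp n^{-1/2}$ at the sites, with $\ell$ critical for intensity $n$. Let $A_j$ be the event that $z_j$ is surrounded by three circuits:

- an occupied circuit at sup-distances in $[1.5r_j,2.5r_j]$;
- a vacant circuit at sup-distances in $[3.5r_j,4.5r_j]$;
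- an occupied circuit at sup-distances in $[5.5r_j,6.5r_j]$.

For $r_j>2\ell$, these circuits depend on disjoint parts of $S(z_j,7r_j)\setminus S(z_j,r_j)$. Under Poisson sampling, the $A_j$ are thus independent with probabilities at least $c$. Since $1-e^{-w}\ge w/2$ on $[0,1]$, their indicators satisfy (5).

The union of these smaller annuli has area $b\le1/2$. On that union, the law of the $n$ uniform points has density

$$\Pr\{\mathrm{Poi}(n(1-b))=n-N\}\big/\Pr\{\mathrm{Poi}(n)=n\}\le C$$

with respect to the Poisson law, where $N$ is the number of points in the union. It therefore suffices to show that $A_j$ implies $\Gamma_j=1$.

Join two sites when their distance is at most $\ell$, and call the connected components *islands*. By Kruskal's algorithm, each island is connected in $T$. The occupied circuits yield inner and outer closed polygons $\pi_1,\pi_2$ around $z_j$. Their vertices are sites and their sides have length at most $\ell$. Their islands $I_1,I_2$ are distinct, because a segment of length at most $\ell$ between sites cannot meet the vacant circuit.

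If a tree edge $aa'$ meets a side $ee'$ of $\pi_k$, then $a$ or $a'$ belongs to $I_k$. This is clear if the segments share an endpoint. Otherwise they are almost surely the diagonals of a convex quadrilateral, which has an angle of at least $90^\circ$. That angle cannot be at $e$ or $e'$, since $aa'$ would then be the strictly longest side of a triangle of sites and could not belong to $T$. So it is at $a$ or $a'$, and that vertex is within $\ell$ of $e$.

Delete an edge of $T$ that separates $I_1$ from $I_2$, and let $W$ be the branch containing $I_1$. The tree path from a site in $S(z_j,r_j)$ to a vertex of $\pi_2$ meets $\pi_1$, so it visits $I_1$. It therefore cannot lie in the connected set $W^c$, and the site belongs to $W$. Similarly, the path from a site outside $S(z_j,10r_j)$ to a vertex of $\pi_1$ visits $I_2$, so that site is not in $W$. Hence $\Gamma_j=1$.

Under (L), call an edge open if its weight is at most $1/2$. Open circuits and closed dual circuits in the same annuli have probabilities bounded below (Grimmett 1999, Section 11.7). The argument applies with open clusters as islands, since lattice paths that meet share a vertex.

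For (6), apply (5) with unit weights to the squares $S(z,10^jr)$ for which $10^{j+1}r\le R$. ∎

### S.2. Proof of Theorem 3

The idea is to take nearly null fields from independent copies of the experiment, as many as can be linearly independent. Fresh copies must then have almost the same span. The span thus varies little along trees that are independent of it, and Lemma 1 forces it to be almost constant. A constant span orthogonal to the covariates contradicts $\kappa>0$.

We may assume $L\ne\{0\}$. Since the left side of (4) is at most $1$, we may also assume that $h_n$ is below any fixed constant. In particular, $n$ is large and $U$ is a union of $h_n$-cells.

Let $u$ be a measurable maximizer in (4). Replace it by zero if some $h_n$-cell contains no site, an event of probability at most $\sqrt ne^{-\sqrt n}\le Ch_n$. Define $\bar u(s)=u_i$, where $i$ is the first site in the $h_n$-cell of $s$. On the exceptional event, put $\bar u=0$.

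**Step 1: Oscillation.** For dyadic $h\ge h_n$, let $o_h(s)$ be the diameter of the set of values of $u$ in the $h$-cell of $s$. We claim that

$$E\int_Do_h\le Ch^{\alpha/2}. \tag{7}$$

Put $R=\sqrt h$. The cells whose centers $z$ fail to satisfy $S(z,R)\subset D$ have total area at most $CR$. For any other cell, (6) gives a branch between the cell and $S(z,R)$, except with probability $Ch^{\alpha/2}$. Then $o_h$ is at most the variation of $u$ over tree edges inside $S(z,R)$. Each edge is counted for at most $9R^2/h^2$ cells, so these terms contribute at most $9R^2$ to the integral. This proves (7).

Comparing sums with integrals cell by cell, and using (7) and $\Delta_n(h_n)\le h_n$, gives

$$E\frac1n\sum_i|u_i|\le E\int_D|\bar u|+Ch_n^{\alpha/2},\qquad E\int_D\bar u^{\mathrm T}g\bar u\le2\eta+Ch_n^{\alpha/2}. \tag{8}$$

The second bound uses $\{\tilde x_i^{\mathrm T}\bar u(s_i)\}^2\le2(x_i^{\mathrm T}u_i)^2+4o_{h_n}(s_i)$.

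**Step 2: A recursion.** Take independent copies of the locations, covariates, and tree, with fields $\bar u^1,\bar u^2,\dots$ and oscillations $o_h^1,o_h^2,\dots$. Let $\mathrm{vol}$ denote the $k$-dimensional volume of the parallelotope spanned by $k$ vectors. Put

$$d_k=\int_DE\,\mathrm{vol}\{\bar u^1(s),\dots,\bar u^k(s)\}\,ds .$$

Then $d_1=E\int|\bar u|$ and $d_{p+1}=0$. We will show that, for $1\le k\le p$ with $d_k>0$,

$$d_k^4\,\kappa\big(c\,d_k^{4/\alpha}\big)\le C(\eta+h_n+d_{k+1})^{\alpha/4}. \tag{9}$$

The left side is a positive nondecreasing function of $d_k$. Hence $d_k\le\phi(\eta+h_n+d_{k+1})$ for a nondecreasing $\phi$ with $\phi(0+)=0$. When $\kappa(\rho)\ge c\rho^q$, we can take $\phi$ to be a multiple of a power. Iterating from $k=p$ down to $k=1$ and using (8) proves the theorem.

To prove (9), write $\gamma=d_k$ and $\tau=\eta+h_n+d_{k+1}$. Let $C_1$ be the constant in (7). Choose a dyadic $\rho\ge c\gamma^{4/\alpha}$ such that $U$ is a union of $4\rho$-cells and $kC_1(4\rho)^{\alpha/2}\le\gamma^2/16$.

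If $\rho\le40\sqrt\tau$, then (9) follows from $\kappa(\rho)\le\rho^2\le\min(1,1600\tau)$. Otherwise choose a dyadic $h\in[\sqrt\tau,2\sqrt\tau)$. It satisfies $h_n\le h\le\rho/20$.

**Step 3: A cell on which the copies are linearly independent.** Let $X(s)=\mathrm{vol}\{\bar u^1(s),\dots,\bar u^k(s)\}\le1$. The definition of $\gamma$, (7), and Markov's inequality give

$$\int_D\Pr\{X(s)\ge\gamma/2\}\,ds\ge\frac\gamma2,\qquad\int_D\Pr\Big\{\sum_{a=1}^ko^a_{4\rho}(s)>\frac\gamma4\Big\}\,ds\le\frac\gamma4 .$$

So at some $s\in U$, with probability at least $\gamma/4$, the first event holds and the second fails. Let $B$ be one of the four central $\rho$-cells in the $4\rho$-cell of $s$. On the unit ball, $\mathrm{vol}$ is 1-Lipschitz in each argument. Therefore

$$\mathcal E=\{X\ge\gamma/4\text{ throughout }B\}\quad\text{has}\quad\Pr(\mathcal E)\ge\gamma/4 .$$

On $\mathcal E$, let $P(s)$ project onto the span of $\bar u^1(s),\dots,\bar u^k(s)$, for $s\in B$. By Cramer's rule, a unit vector in this span has coefficients of absolute value at most $4/\gamma$. For two subspaces of equal dimension, the norm of the difference of their projections is the largest distance from a unit vector in one to the other. Thus

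$$\|P(s)-P(s')\|\le\frac4\gamma\sum_{a=1}^k|\bar u^a(s)-\bar u^a(s')|,\qquad s,s'\in B. \tag{10}$$

Define $\mathcal E'$ and $P'$ in the same way from copies $k+1,\dots,2k$. Put

$$Y(s)=\sum_{a=k+1}^{2k}\mathrm{vol}\{\bar u^1(s),\dots,\bar u^k(s),\bar u^a(s)\}.$$

The distances from the new vectors to the range of $P(s)$ sum to $Y(s)/X(s)$. Hence, on $\mathcal E\cap\mathcal E'$,

$$\|P(s)-P'(s)\|\le16\gamma^{-2}Y(s),\qquad s\in B. \tag{11}$$

**Step 4: The span has small variation.** By averaging over translations, choose a nonrandom square grid $\Lambda$, with one point in each $h$-cell of $B$, such that

$$E\sum_{z\in\Lambda}Y(z)\le k\,d_{k+1}/h^2 . \tag{12}$$

Condition on the first $k$ copies, and suppose that $\mathcal E$ holds. Write $E'$ for the conditional expectation and $\bar Y=E'\sum_\Lambda Y$.

Consider pairs $(z,z')$ in $\Lambda$ with $z'$ the right or upper neighbor of $z$. Give each the weight $\|P(z)-P(z')\|\le1$, and let $J$ be the total weight. Classify the pairs by direction and by $z$ modulo $41h$. Within a class, the squares $S(z,20h)$ are disjoint and contained in $D$. Choose a class whose weights $w_z$ sum to at least $J/(2\cdot41^2)$.

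Let $\Gamma_z$ indicate that $S(z,2h)$ is good in all $k$ new trees. Applying (5) to these trees one at a time gives

$$E'\exp\Big(-\sum_zw_z\Gamma_z\Big)\le Ce^{-cJ}. \tag{13}$$

When $\Gamma_z=1$, the sites representing $z$ and $z'$ are joined inside $S(z,20h)$ in each new tree. These paths are disjoint for different $z$, and each new field has total variation at most $1$. By (11) and the analogue of (10) for $P'$, on $\mathcal E'$ we have

$$\sum_zw_z\Gamma_z\le16\gamma^{-2}\sum_\Lambda Y+4k/\gamma .$$

With conditional probability at least $\gamma/8$, both $\mathcal E'$ and $\sum_\Lambda Y\le8\bar Y/\gamma$ hold. So the left side of (13) is at least $(\gamma/8)\exp(-128\gamma^{-3}\bar Y-4k/\gamma)$. Taking logarithms,

$$J\le C\gamma^{-3}(1+\bar Y)\qquad\text{on }\mathcal E. \tag{14}$$

**Step 5: A nearly null constant vector.** Join any two points of $\Lambda$ along a row and then a column. This gives $\sum_{z,z_0}\|P(z)-P(z_0)\|\le(\rho/h)^3J$. Hence some $z_0\in\Lambda$ has $\sum_z\|P(z)-P(z_0)\|\le(\rho/h)J$. Using (10) within each $h$-cell,

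$$\int_B\|P(s)-P(z_0)\|\,ds\le hJ+\frac4\gamma\sum_{a=1}^k\int_Do_h^a .$$

Take a unit vector $v$ in the range of $P(z_0)$, so that $v\in L$. Split it as $\{v-P(s)v\}+P(s)v$. Since $g\le I$ and the coefficients of $P(s)v$ are at most $4/\gamma$,

$$\kappa(\rho)\le\int_Bv^{\mathrm T}gv\le2\int_B\|P(s)-P(z_0)\|\,ds+\frac{32k}{\gamma^2}\sum_{a=1}^k\int_D(\bar u^a)^{\mathrm T}g\bar u^a .$$

Take expectations on $\mathcal E$, and use (7), (8), (12), and (14):

$$\frac\gamma4\,\kappa(\rho)\le C\gamma^{-3}\big(h+d_{k+1}/h+h^{\alpha/2}+\eta\big)\le C\gamma^{-3}\tau^{\alpha/4}.$$

This proves (9). ∎

### S.3. Proofs of Theorems 1 and 2

We localize the optimality conditions, as Zhang and Chatterjee (2022) do for a chain without covariates.

Root a branch $W$ at its endpoint of the deleted edge. For $j\in W$, let $j'$ be its parent, and let $W_j$ consist of $j$ and its descendants. Every branch contained in $W$ is one of the sets $W_j$.

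On a subspace $L$, define the norm $\|a\|_L=\min\{|a+b|_1:b\perp L\}$. For $a,v\in L$, it satisfies

$$|a|\le\|a\|_L\le\sqrt p\,|a|,\qquad v^{\mathrm T}a\le|v|_\infty\|a\|_L .$$

**Lemma 2.** Suppose that $\beta(s_i)=b$ and $x_i\in L$ on a branch $W$, and that

$$\max_{j\in W}\Big|\sum_{i\in W_j}x_i\epsilon_i\Big|_\infty\le n\lambda/10 . \tag{15}$$

For a minimizer of (2), put $u_i=\Pi_L(\widehat\beta_i-b)/\lambda$. Then, for every $k\in W$,

$$\frac5{2n}\sum_{i\in W_k}(x_i^{\mathrm T}u_i)^2+\sum_{j\in W_k\setminus\{k\}}\|u_j-u_{j'}\|_L\le\frac32\|u_k\|_L . \tag{16}$$

Moreover, $\widehat\beta_j=\widehat\beta_{j'}$ for every $j\in W$ with $n^{-1}\sum_{i\in W_j}|x_i|^2|u_i|<2/5$.

*Proof.* Put

$$\zeta_j=\frac2{n\lambda}\sum_{i\in W_j}x_i\epsilon_i,\qquad f_j=\frac2n\sum_{i\in W_j}x_ix_i^{\mathrm T}u_i .$$

Both vectors lie in $L$, and $|\zeta_j|_\infty\le1/5$. Shifting the fit on $W_j$ by a constant changes only one penalty term. Optimality therefore makes $\xi_j=\zeta_j-f_j$ a subgradient of $|\cdot|_1$ at $\widehat\beta_j-\widehat\beta_{j'}$. In particular, $|\xi_j|_\infty\le1$ and $|f_j|_\infty\le6/5$. For $j$ other than the root,

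$$\xi_j^{\mathrm T}(u_j-u_{j'})=|\widehat\beta_j-\widehat\beta_{j'}|_1/\lambda\ge\|u_j-u_{j'}\|_L .$$

Summation by parts now gives

$$\frac2n\sum_{i\in W_k}(x_i^{\mathrm T}u_i)^2=f_k^{\mathrm T}u_k+\sum_{j\in W_k\setminus\{k\}}f_j^{\mathrm T}(u_j-u_{j'})\le\frac65\|u_k\|_L-\frac45\sum_{j\in W_k\setminus\{k\}}\|u_j-u_{j'}\|_L ,$$

which is (16). Under the last condition of the lemma, $|\xi_j|_\infty<1$. This forces $\widehat\beta_j=\widehat\beta_{j'}$. ∎

From now on, enlarge $\Omega$ so that $\Omega(\tau)\ge\tau$.

**Lemma 3.** Suppose that Assumptions 1 hold, that $\kappa>0$, and that $x_i\in L$ on $V(U)$. Let $\beta$ be constant on $S(z,R)\subset U$, where $R\le1/4$, and let $t\ge1$. Outside an event of probability at most

$$C\{R^\alpha+R^{-6}\Omega(1/t+h_n)\}, \tag{17}$$

the following hold for all $\lambda\ge\lambda_n$:

(i) A branch $W$ between $S(z,R^2)$ and $S(z,R)$ satisfies (15).

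(ii) Every minimizer satisfies $|\Pi_L\{\widehat\beta_i-\beta(z)\}|\le t\lambda$ on $V(S(z,R^3))$.

*Proof.* We may assume $R^6\ge Ch_n$, since otherwise (17) is trivial. Put $z'=z+(3R^2/4,0)$. By (6), except with probability $CR^\alpha$, there are branches

- $W$ between $S(z,R^2)$ and $S(z,R)$;
- $W'$ between $S(z,R^3)$ and $S(z,R^2/4)$;
- $W''$ between $S(z',R^3)$ and $S(z',R^2/4)$.

Choose them using only the locations and tree. The branches $W'$ and $W''$ are disjoint subsets of $W$. Each contains all sites of a fixed cell of side greater than $R^3/2$. By the definition of $h_n$, both have at least $nR^6/8$ sites, except with probability $16h_n/R^6$.

Order $W$ by depth-first search, as in Padilla et al. (2018). Every $W_j$ is then an interval. For independent errors, Doob's inequality gives, conditionally on the design and tree,

$$E\max_{j\in W}\Big|\sum_{i\in W_j}x_i\epsilon_i\Big|^2\le16\sigma_n^2\sum_{i\in W}|x_i|^2 .$$

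For Gaussian errors, add an independent centered Gaussian vector that raises the covariance to $\sigma_n^2I$. The maximum is convex in the errors, so Jensen's inequality gives the same bound. By Assumption 1(b), condition (15) fails at $\lambda_n$ with probability at most $CR^2$. If it holds at $\lambda_n$, it holds for all larger $\lambda$. This proves (i).

On these events, suppose that some minimizer has $|u_i|>t$ at a site of $W'$. Let $k$ be the last common ancestor of the roots of $W'$ and $W''$, and put $K=\|u_k\|_L$. By (16), $\|u\|_L\le5K/2$ throughout $W_k$. Hence $K>2t/5$.

Paths from $k$ to $W'$ share no edge with paths from $k$ to $W''$. If both branches contained a site with $\|u\|_L<K/4$, the variation in (16) would exceed $3K/2$. Therefore $\|u\|_L\ge K/4$ throughout at least one of them.

Let $u^*=2u/(5K)$ on $W_k$ and $u^*=0$ elsewhere. By (16), counting also the edge above $k$,

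$$\max_i|u_i^*|\le1,\qquad\mathrm{TV}(u^*)\le1,\qquad\frac1n\sum_i(x_i^{\mathrm T}u_i^*)^2\le\frac{12}{125K}\le\frac1t .$$

Thus $u^*\in\mathcal U(1/t)$, while $n^{-1}\sum_i|u_i^*|\ge R^6/(80\sqrt p)$. By Theorem 3 and Markov's inequality, any such field exists with probability at most $CR^{-6}\Omega(1/t+h_n)$. This event does not involve $\lambda$, so (ii) follows. ∎

*Proof of Theorem 1.* Put $L=L(z)$. Choose $U$ with $z$ in its interior, so small that $L(s)=L$ on $U$ and $L(B)=L$ for an open $B\supset U$. Then $\kappa>0$. The support condition in Assumption 1(a) gives $x_i\in L$ on $V(B)$.

Choose $R$ small and then $t$ large, so that (17) is at most $\varepsilon/2$ for all large $n$. This gives (3) at each site of $S(z,R^3)$.

Next take $\sqrt r\le R^3$. For large $n$, except with probability $C(r^{\alpha/2}+tr)$, a branch lies between $S(z,r)$ and $S(z,\sqrt r)$, and

$$\frac tn\sum_{i\in V(S(z,\sqrt r))}|x_i|^2<\frac25 .$$

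By the last assertion of Lemma 2, every minimizer is constant on that branch. Choosing $r$ small proves (a).

For (b), choose $v\perp L$ with $a^{\mathrm T}v\ne0$. Adding $v$ to $\beta$ on a small square around $z$ changes $a^{\mathrm T}\beta(z)$ and leaves all responses unchanged. ∎

*Proof of Theorem 2 and Corollary 1.* Take $U=D$ and $L=\mathbb R^p$. Let $b(r)$ be the area of the points of $D$ within sup-distance $r$ of $\mathcal F\cup\partial D$. Then $b(r)\to0$ as $r\to0$.

Tile $D$ by cells with side in $(R^3/2,R^3]$. Apply Lemma 3 at each cell center $z$ for which $S(z,R)$ avoids $\mathcal F\cup\partial D$. The other cells have total area at most $b(2R)$. Replacing sample proportions by areas costs at most $h_n$, unless the cells are smaller than $h_n$, in which case the next bound is trivial. Hence

$$EN_n(t)/n\le b(2R)+C\{R^\alpha+R^{-6}\Omega(1/t+h_n)\}.$$

Take $R=\min\{1/4,\ \Omega(1/t+h_n)^{1/7}\}$. This proves (a). Part (b) follows from the polynomial form of $\Omega$ and $h_n\le3n^{-1/4}$.

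For Corollary 1, take $t_n=\delta_n/(2\lambda)$. For large $n$, every pair of sites not counted by $N_n(t_n)$ is classified correctly. ∎

### S.4. Remaining Proofs

*Proof of Proposition 1.* Let $\beta_k$ be nonconstant outside $\mathcal F$, and let $N$ count the tree edges across which it changes. Deleting them leaves $N+1$ pieces. On one piece, the sum of $x_{ik}^2$ is at most $\sum_i|x_i|^2/(N+1)$. If $N\ge1$, the indicator of this piece in coordinate $k$ corresponds to a vector $\theta$ supported on $A$ with $|\theta|\ge1$. So $\Phi\le O_P(1)/(N+1)$ on that event.

It remains to show that $N\to\infty$ in probability. Choose two open discs on which $\beta_k$ has different constant values, and join them by $j$ disjoint segments. Each segment has a point whose every neighborhood contains two open sets with different values of $\beta_k$. Otherwise the local constants would agree along the segment, since $\mathcal F$ is nowhere dense.

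Put small squares around these $j$ points, with disjoint tenfold enlargements in $D$. With probability tending to one, each square contains sites with different values. Every good square then contributes a distinct edge to $N$. Apply (5) and let $j\to\infty$. ∎

*Proof of Corollary 2.* Only the bound on $\kappa$ needs proof. In each $\rho$-cell, take interior points $t_1,\dots,t_p$ that divide its horizontal midline into pieces of length $\delta=\rho/(p+1)$. For vectors $a_j$, the spectral assumption gives

$$\mathrm{Var}\sum_ja_j^{\mathrm T}Z(t_j)\ge c\int_{-c}^{c}\Big|\sum_ja_je^{\mathrm ij\delta\omega}\Big|^2d\omega\ge c\rho^{2p}\sum_j|a_j|^2 .$$

The last step is Lagrange interpolation at $p$ equally spaced frequencies, averaged over their position. Thus $(Z(t_j))_j$ is distributed as a Gaussian vector plus independent $N(0,c\rho^{2p})$ noise in every entry.

The quantity $|\det\{x(t_1),\dots,x(t_p)\}|$ is the product, over $j\ge2$, of the distances from $Z(t_j)-Z(t_1)$ to the span of the preceding differences. Condition on everything except the noise at $t_j$. The $j$th distance is then at most $\rho^{p+3}$ with probability at most $C\rho^3$. There are $\rho^{-2}$ cells. By the Borel–Cantelli lemma, almost surely the absolute determinant is at least $\rho^{q_0}$ in every small cell, where $q_0=p(p+3)$.

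Since $x$ is bounded, each unit vector $v$ has $|v^{\mathrm T}x(t_j)|\ge c_Z\rho^{q_0}$ for some $j$. If $H\le1$ is the Hölder exponent, half of this bound holds on a disc of radius $c_Z'\rho^{q_0/H}$ inside the cell. The claim follows with $q=2q_0(1+1/H)$. ∎

*Proof of Corollary 3.* Let $\Psi(s)=(F_1(s^{(1)}),F_2(s^{(2)}\mid s^{(1)}))$ be the transformation of Rosenblatt (1952), formed from the marginal and conditional distribution functions of a location. It is a homeomorphism of $D$, and $\Psi(s_i)$ is uniform. Let $t_i$ be the lattice position of observation $i$.

We claim that $\max_i|t_i-\Psi(s_i)|\to0$ in probability. For the first coordinate, this is the Glivenko–Cantelli theorem, which also shows that the group widths tend to zero uniformly. Given the first coordinates, the second coordinates in a group are independent, with distribution functions that differ by $o(1)$ uniformly. By Hoeffding's inequality, each normalized rank deviates from $F_2(s_i^{(2)}\mid s_i^{(1)})$ by more than $\varepsilon+o(1)$ with probability at most $2e^{-cm\varepsilon^2}$. A union bound proves the claim.

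The pairs $(t_i,x_i)$ thus follow scheme (L), and their empirical distribution converges to the law of $(\Psi(s),x)$. Assumptions 1(b) and 1(c) carry over. The support condition and the constancy of $\beta$ were used only to ensure that $x_i\in L(z)$ and $\beta(s_i)=\beta(z)$ at nearby sites. With probability tending to one, both hold for all $t_i$ in a small square around $\Psi(z)$. So the proof of Theorem 1 applies there. Finally, with probability tending to one, $S(\Psi(z),r)$ contains $t_i$ for every $s_i$ in a small fixed square around $z$. ∎

*Proof of Proposition 2.* In this proof, $\mathrm{TV}$ refers to all lattice edges, and $\widehat\beta_1,\widehat\beta_2$ denote the first two fitted coefficient fields. Call a site *bad* if $|\widehat\beta_2-\beta_2|>1/4$. Suppose that at most $\delta n$ sites are bad, with $\delta=r^2/9$.

There are $\lfloor rm\rfloor$ disjoint rectangular rings of sites between $S(z,r)$ and $S(z,2r)$. One of them has at most $2\delta m/r$ bad sites. On and inside this ring, put

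$$\psi=\min\{\max(\widehat\beta_2,1/4),3/4\}-1/4 ,$$

and put $\psi=0$ elsewhere. The variation of $\psi$ over edges leaving the ring is at most $2\delta m/r$. At least $rm$ rows contain a site with $\psi=1/2$, so $\mathrm{TV}(\psi)\ge rm$.

Replace $(\widehat\beta_1,\widehat\beta_2)$ by $(\widehat\beta_1+x_2\psi,\ \widehat\beta_2-\psi)$. The fitted responses do not change. On and inside the ring, both $\psi$ and $\widehat\beta_2-\psi$ are nondecreasing functions of $\widehat\beta_2$. Therefore

$$\mathrm{TV}(\widehat\beta_2-\psi)\le\mathrm{TV}(\widehat\beta_2)-\mathrm{TV}(\psi)+4\delta m/r .$$

We have $|x_2|\le Cr$ on $S(z,3r)$, and summing along rows gives $\sum_i\psi_i\le Crm\,\mathrm{TV}(\psi)$. Hence, for small $r$,

$$\mathrm{TV}(x_2\psi)\le Cr\,\mathrm{TV}(\psi)+\frac Cm\sum_i\psi_i\le\tfrac12\mathrm{TV}(\psi).$$

The penalty changes by at most $\lambda(-rm/2+4rm/9)<0$, which contradicts optimality. ∎
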